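# The number of iterations of the Hoffman–Wolfe and discretizing algorithms for location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discretizing algorithm of Carrizosa and Puerto solves a planar location problem by running Hoffman–Wolfe's algorithm on finer and finer grids. We determine its worst-case cost on square grids. On the grid of width $1/N$ in the unit square, Hoffman–Wolfe's algorithm needs $\Theta(N^2)$ iterations in the worst case, the same order as complete enumeration. If this grid is reached by successive refinements with an integer factor $\lambda$, the worst case is $\Theta(\lambda N)$. If the axes are rotated once at random and then kept, the expected number is $O(\log^2N)$, for fixed $\lambda$ and any fixed bounded feasible set containing the possible starting points.

**Keywords:** Location; Lattices; Convex programming; Computational complexity

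## 1. Introduction

This paper deals with the work needed to locate one facility in the plane when the objective can only be evaluated. The problem is

(P)

$$\begin{array}{ll}\min & F(x)=\phi(\gamma_1(x-a_1),\dots,\gamma_n(x-a_n))\\ \text{s.t.} & x\in X,\end{array}$$

where the $a_i$ are demand points, the $\gamma_i$ are gauges, $\phi$ is a norm that is nondecreasing on $\mathbb R^n_+$, and $X\subseteq\mathbb R^2$ is closed and convex. The function $F$ is convex and has bounded level sets.

The Discretizing Algorithm for Location Problems (DALP) of Carrizosa and Puerto (1995) finds the two best points of a grid by the algorithm of Hoffman and Wolfe (1985). It then divides the width of the grid by $\lambda$ and restarts from those two points. Carrizosa and Puerto assert, without quantifying it, that these restarts save work compared with a single run on the finest grid. Their test problems need between 12 and 126 evaluations per grid. We ask:

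*How many iterations does a single run need, and how many does refinement save?*

For other methods the cost of convex minimization over an $N\times N$ grid is well understood. Baes et al. (2013) use a number of evaluations polynomial in $\log N$, and Chirkov et al. (2019) achieve this with comparisons alone. Basu and Oertel (2017) give upper and lower bounds of order $\log N$ for subgradient queries. Hochbaum and Shanthikumar (1990) show that successive refinement is efficient for separable objectives under linear constraints with small subdeterminants. The closest method is that of Paat, Schlöter and Speakman (2020), which also makes local unimodular moves and tests two adjacent lattice lines. For strongly convex functions satisfying a Lipschitz condition, they prove an upper bound linear in the distance to the optimum. We know of no corresponding analysis of Hoffman–Wolfe's algorithm or of the DALP, and of no lower bound for them beyond the general logarithmic one.

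Let $Q=[0,1]^2$. For square grids with final width $1/N$ we prove the following.

(i) For $X=Q$, a single run takes at most $2(N+1)^2$ iterations, and it can take at least $\frac3{14}N^2-10N$ on a weighted Euclidean minimax problem (Theorem 1).

(ii) For $X\subseteq Q$, an integer $\lambda\ge2$ and $N$ a power of $\lambda$, the worst case of the DALP lies between $\lambda N/50$ and $75\lambda N$ iterations (Theorem 2). More than $N$ iterations can be needed even with one demand point and data of $O(\log N)$ bits.

(iii) Let $X$ be bounded and contain the unit disc about the starting point. If the axes are chosen at random and never changed, the number of iterations per refinement has a tail bound independent of the problem and of the width (Theorem 3).

The slow problems in (i) and (ii) depend on $N$. Section 6 gives weaker lower bounds for two problems that do not.

## 2. The grids and the algorithm

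A *grid of width* $\delta$ is a rotated and translated copy $L$ of $\delta\mathbb Z^2$. A feasible point is *better* than another if it has a strictly smaller value of $F$. Infeasible points are ignored.

A line $r$ through two points of $L$ is the zero set of an affine function $\ell$ with $\ell(L)=\mathbb Z$. The lines $\ell=\pm1$ are *adjacent* to $r$.

We take Hoffman–Wolfe's algorithm as it is described by Carrizosa and Puerto (1995, Section 3); we have not consulted the 1985 text. It starts from a line $r$ containing two feasible grid points.

*Step 1.* Find the best grid point $y^1$ on $r$ and the second best $y^2$. By convexity, ties can be broken so that they are neighbours on $r$.

*Step 2.* If the best grid point $z$ of one of the adjacent lines is better than $y^2$, replace $r$ by the line through $y^1$ and $z$, and return to Step 1. Otherwise stop.

An *iteration* is one pass through these steps, and it consists of at most three exact line searches. All our results hold whichever adjacent line is preferred when both qualify.

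**Property 1** (Hoffman and Wolfe). *At termination, $y^1$ and $y^2$ are two best points of $L\cap X$.*

**Proof.** Take lattice coordinates with $y^1=(0,0)$ and $y^2=(1,0)$. Suppose that $(i,h)$ is better than $y^2$, where $h\ge1$. The triangle of these three points meets the adjacent line in $[i/h,(i+h-1)/h]\times\{1\}$. This segment contains a grid point, which is better than $y^2$ by convexity. The case $h\le-1$ is symmetric. □

**Property 2.** *Suppose that the starting line contains two feasible grid points of value at most $\alpha$, and let $S=\{x\in X:F(x)<\alpha\}$. There are at most $2|S\cap L|+1$ iterations, and at most $3$ if $S\cap L$ lies on a line.*

**Proof.** The value $F(y^2)$ never increases, so it is always at most $\alpha$. Let $\nu(x)$ be the number of grid points better than $x$. Initially $\nu(y^1)+\nu(y^2)\le2|S\cap L|$. This sum decreases at each change of line, since the new line contains $y^1$ and $z$.

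Every accepted point $z$ is in $S$. Hence $y^1\in S$ in the second iteration, and the third line passes through two points of $S\cap L$. If this set is collinear, the algorithm then stops. □

**Property 3.** *A convex set of diameter at most $D$ that contains at most one point of a grid of width $\Delta$ lies in a $5\Delta\times D$ rectangle.*

**Proof.** Its inradius is at most $\sqrt2\Delta$, because a larger disc contains a whole cell. By Blaschke's inequality, the minimal width of a planar convex set is at most three times its inradius. □

The original description of the DALP redefines the grid vectors at every stage and leaves the length of one of them free. To compare runs at equal accuracy, we normalize the grids to be square, with widths $1,\lambda^{-1},\lambda^{-2},\dots$, as in the tables of that paper. Throughout, $\lambda\ge2$ is an integer.

*Stage 0.* Take $x^1,x^2\in X$ at distance 1, and let $L_0$ be the grid of width 1 through them. Run Hoffman–Wolfe's algorithm on $L_0$ from the line $x^1x^2$.

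*Stage $k\ge1$.* Let $y^1,y^2$ be the output of stage $k-1$. Run the algorithm from the line $y^1y^2$ on a grid $L_k$ of width $\lambda^{-k}$ through $y^1$.

We treat two versions. With *turned axes*, as in the original, one axis of $L_k$ is parallel to $y^2-y^1$. With *fixed axes*, the axes are those of $L_0$. The versions coincide as long as every difference $y^2-y^1$ is parallel to an axis.

Let $T_k$ be the number of iterations in stage $k$. For $k\ge1$ put $S_k=\{x\in X:F(x)<F(y^2)\}$, where $y^2$ comes from stage $k-1$. In both versions $[y^1,y^2]$ contains two points of $L_k$. Properties 1 and 2 therefore give

$$|S_k\cap L_{k-1}|\le1,\qquad T_k\le2|S_k\cap L_k|+1.\tag{1}$$

## 3. A worst case for Hoffman–Wolfe's algorithm

We first reduce the construction of slow problems to a question about lattice paths. Say that $F$ *respects* a set $C\subseteq X$ on $L$ if every point of $L\cap C$ is better than every point of $(L\cap X)\setminus C$.

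Building a convex function from nested level sets is a classical device; Bolte and Pauwels (2022) use it to obtain counterexamples for continuous methods. We need a version within location problems.

**Lemma 1.** *Let $L$ be a grid, and let $X\supseteq C_0\supseteq\dots\supseteq C_m$, where the $C_i$ are convex hulls of nonempty finite sets. There is a weighted Euclidean minimax objective that respects every $C_i$ on $L$. There is also a minisum objective with mixed gauges that does so.*

**Proof.** Take a square $B$ with $C_0$ in its interior, and put $Z=(L\cap B)\cup\partial B$. Let $g_i$ be a finite sum of positive parts of nonconstant affine functions that vanishes exactly on $C_i$. On the compact set $Z\setminus C_i$ we have $g_i\ge\eta_i$ for some $\eta_i>0$.

Choose $\omega_m,\dots,\omega_0>0$, in this order, so that

$$\omega_i\eta_i>\sum_{j>i}\omega_j\max_B g_j .$$

Since $g_0,\dots,g_i$ vanish on $C_i$, the function $G=\sum_i\omega_ig_i$ satisfies

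$$\max_{C_i}G<\min_{Z\setminus C_i}G\qquad(0\le i\le m).\tag{2}$$

Let $F$ be convex and, up to an additive constant, uniformly close to $G$ on $B$. Then $F$ also satisfies (2). A segment from a point of $C_i$ to a point outside $B$ crosses $\partial B$, so by convexity its outer endpoint is worse than its inner one. Thus $F$ respects every $C_i$, and it remains to approximate $G$.

For the minisum objective, write $G(x)=\sum_j\langle c_j,x-a_j\rangle_+$. Take $\gamma_j(z)=\langle c_j,z\rangle_++\varepsilon\|z\|_1$ with $\varepsilon>0$ small.

For the minimax objective, write $G(x)=\max_j(\beta_j+\langle c_j,x\rangle)$. After a small perturbation all the $c_j$ are nonzero. Put $w_j=\|c_j\|_2$ and $a_j=-(R+\beta_j)c_j/w_j^2$. As $R\to\infty$,

$$w_j\|x-a_j\|_2=R+\beta_j+\langle c_j,x\rangle+O(1/R)$$

uniformly on $B$. Take $F(x)=\max_jw_j\|x-a_j\|_2$ with $R$ large. □

Let $p_0,\dots,p_T\in L$, where $p_i$ and $p_{i+1}$ are distinct and have no grid point between them. We call this sequence a *forcing path* if, for each $i\le T-2$, there is an affine function $\ell_i$, integer-valued on $L$, such that

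$$\ell_i(p_i)=\ell_i(p_{i+1})=0,\qquad \ell_i(p_{i+2})=1,\qquad \ell_i(p_j)\ge2\quad(j\ge i+3).\tag{3}$$

Consecutive pieces of a forcing path are forcing. So is its image under an affine bijection between grids.

**Lemma 2.** *Let $p_0,\dots,p_T$ be a forcing path, and let $H$ be a set, possibly empty, on which all the $\ell_i$ exceed $1$. Suppose that $F$ respects on $L$ all the sets*

$$C_i=\operatorname{conv}(\{p_i,\dots,p_T\}\cup H).$$

*Started from the line $p_0p_1$, Hoffman–Wolfe's algorithm uses in turn all the lines $p_ip_{i+1}$. In particular it makes at least $T$ iterations.*

**Proof.** Suppose that the current line is $\ell_i=0$, with $i\le T-2$. It meets $C_i$ in $[p_i,p_{i+1}]$, and it meets $C_{i+1}$ only in $p_{i+1}$. Hence $y^1=p_{i+1}$ and $y^2=p_i$.

The line $\ell_i=-1$ misses $C_i$, so it has no grid point better than $y^2$. The only point of $C_{i+2}$ with $\ell_i\le1$ is $p_{i+2}$. This point is therefore the best on $\ell_i=1$, and it is better than $y^1$. The next line is $p_{i+1}p_{i+2}$. □

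Condition (3) requires each step to leave the entire rest of the path on one side. We now show that such a path can nevertheless advance with bounded steps and can be steered. In $\mathbb Z^2$, with coordinates $(s,t)$, consider two eastward sweeps and one westward sweep, given by their steps:

$$\begin{aligned}E&:\ (1,0),\ (2,1),\ (1,1),\\ E'&:\ (1,0),\ (3,1),\ (2,1),\ (1,1),\\ W&:\ (-1,0),\ (-2,1),\ (-1,1).\end{aligned}$$

**Lemma 3.** *Let a path begin with the entry steps $(0,-1),(1,-1),(2,-1)$, and continue with any sequence of pairs $EW$ and $E'W$. Then it is forcing.*

**Proof.** All steps are primitive vectors. Table 1 assigns to each step a linear form that vanishes on it. Let $\ell_i(p)$ be the form of the step $p_{i+1}-p_i$, evaluated at $p-p_i$. We must check that the partial sums of this form over the subsequent steps are first 1, and afterwards at least 2.

*Table 1. Values of the forms on the steps of each sweep*

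| Step | Form | $E$ | $E'$ | $W$ |
|---|---|---|---|---|
| $(\pm1,0)$ | $t$ | 0, 1, 1 | 0, 1, 1, 1 | 0, 1, 1 |
| $(1,1)$ | $t-s$ | −1, −1, 0 | −1, −2, −1, 0 | 1, 3, 2 |
| $(2,1)$ | $2t-s$ | −1, 0, 1 | −1, −1, 0, 1 | 1, 4, 3 |
| $(3,1)$ | $3t-s$ | −1, 1, 2 | −1, 0, 1, 2 | 1, 5, 4 |
| $(-1,1),(1,-1)$ | $t+s$ | 1, 3, 2 | 1, 4, 3, 2 | −1, −1, 0 |
| $(-2,1),(2,-1)$ | $2t+s$ | 1, 4, 3 | 1, 5, 4, 3 | −1, 0, 1 |
| $(0,-1)$ | $s$ | 1, 2, 1 | 1, 3, 2, 1 | −1, −2, −1 |

*Row 1.* The next two values are 1, 1, and no value is negative.

*Rows 2–4.* The rest of the current sweep is empty, or gives the value 1, or gives the values 1, 2. Then come $W$ and an eastward sweep, alternately. The values on $W$ are positive, begin with 1, and total at least 6. Partial sums on an eastward sweep are at least $-4$. The claim follows.

*Rows 5–6.* The rest of the current sweep, or of the entry, is empty or gives the value 1. Then come an eastward sweep and $W$, alternately. The values on an eastward sweep are positive, begin with 1, and total at least 6. Partial sums on $W$ are at least $-2$.

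*Row 7.* The other entry steps give 1, 2. All partial sums on $EW$ and on $E'W$ are nonnegative. □

Repeating $EW$ gives a path along a straight narrow strip. An occasional $E'W$ makes the strip drift sideways, and a unimodular shear then packs the drifting strip into a rectangle.

**Lemma 4.** *For integers $b\ge1$ and $h\ge0$, there is a forcing path in $\mathbb Z^2\cap([0,3b+7]\times[0,28h+29])$ with $3+b(18h+13)$ steps. Its first two points, and no others, lie on the left side of the rectangle.*

**Proof.** Put $m=3h+1$ and $q=4h+3$, so that $4m+5=3q$. Start at $(-3,3)$ and take the entry steps, which lead to the origin. Then repeat $b$ times the block $(EW)^mE'W$.

The pairs $EW$ and $E'W$ have displacements $(0,4)$ and $(3,5)$. A block thus has $6m+7=18h+13$ steps and displacement $(3,3q)$.

Apply the shear $(s,t)\mapsto(s,t-qs)$. The path remains forcing, and the displacement of a block becomes $(3,0)$.

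In the first block, before shearing, the first $m$ pairs satisfy $0\le s\le4$ and $0\le t\le3q$. The last pair satisfies $0\le s\le7$ and $3q-5\le t\le3q$. So the sheared block lies in $[0,7]\times[-4q-5,3q]$. The three entry points become $(-3,3q+3)$, $(-3,3q+2)$ and $(-2,2q+1)$. The whole path therefore lies in

$$[-3,3b+4]\times[-4q-5,3q+3],$$

whose sides are $3b+7$ and $7q+8=28h+29$. A translation finishes the proof. □

**Theorem 1.** *Run Hoffman–Wolfe's algorithm on $N^{-1}\mathbb Z^2$ from the line through $(0,0)$ and $(0,1)$.*

*a) If $X=Q$, it makes at most $2(N+1)^2$ iterations on every problem* (P).

*b) For every closed convex $X\supseteq Q$, there are a weighted Euclidean minimax problem and a minisum problem with mixed gauges on which it makes at least $\frac3{14}N^2-10N$ iterations.*

**Proof.** Part a) follows from Property 2. Part b) is trivial for $N\le46$. Otherwise take $b=\lfloor(N-7)/3\rfloor$ and $h=\lfloor(N-29)/28\rfloor$, and scale the path of Lemma 4 by $1/N$. It lies in $Q$, and its number of steps is at least

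$$\frac{N-9}{3}\Bigl(\frac{9N}{14}-23\Bigr)\ge\frac3{14}N^2-10N.$$

Apply Lemmas 1 and 2 with $H=\emptyset$. □

The number of demand points and the size of the data in these problems grow with $N$. The theorem concerns the number of line searches, with $F$ treated as a black box.

Searching more lines does not remove the difficulty. Suppose that $z$ is taken to be the best point on the $w$ nearest grid lines on each side of $r$. Dilate a forcing path by the factor $w$, so that the values $1$ and $2$ in (3) become $w$ and $2w$. As in Lemma 2, $p_{i+1}$ is the best point on $\ell_i=0$, and $p_{i+2}$ is the best point with $|\ell_i|\le w$. This variant therefore needs $\frac3{14}(N/w)^2-O(N/w)$ iterations on some problems, for $w\le N$.

## 4. Refinement of the grid

In this section $x^1=(0,0)$, $x^2=(0,1)$, and the last stage is $K\ge1$. Its width is $1/N$, where $N=\lambda^K$. We begin with a small explicit problem.

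**Example 1.** Let $X$ be the triangle with vertices $(0,0)$, $(0,1)$, $(1,1/N)$. Take one demand point $a=(2,0)$ and the triangular gauge

$$\gamma(z)=\max\{(2N-\tfrac12)z_2+|z_1+Nz_2|,\ -z_2\}.$$

On $X$ we have $F(x)=(2N-\frac12)x_2+|x_1-2+Nx_2|$. The feasible points of $N^{-1}\mathbb Z^2$ are of three kinds:

- the origin, where $F=2$;
- the points $z_m=(m/N,1/N)$ with $0\le m\le N$, where $F=3-(2m+1)/(2N)$;
- points with $x_2\ge2/N$, where $F=(3N-\frac12)x_2+x_1-2>3$.

Each stage $k<K$ thus ends with the origin and $(0,\lambda^{-k})$. The two versions coincide, and stage $K$ starts from the line through the origin and $z_0$.

For $m<N$, the grid points better than $z_m$ are exactly the origin and the $z_j$ with $j>m$. On the line through the origin and $z_m$, Step 1 returns these two points, with $y^1=0$. This line is the zero set of $N(x_1-mx_2)$, which takes the value $j-m$ at $z_j$. So Step 2 selects $z_{m+1}$.

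It follows that $T_K=N+1$, although the data have $O(\log N)$ bits.

**Theorem 2.** *For either version of the DALP, let $\tau(\lambda,N)$ be the maximum of $T_0+\dots+T_K$ over all problems* (P) *with $x^1,x^2\in X\subseteq Q$. Then*

$$\frac{\lambda N}{50}\le\tau(\lambda,N)\le75\,\lambda N.$$

**Proof.** *Upper bound.* A rectangle with sides $\alpha,\beta$ contains at most $(\alpha/\delta+\sqrt2)(\beta/\delta+\sqrt2)$ points of a grid of width $\delta$. This follows by comparing its enlargement with the area of the cells centred at those points. By (1) and Property 3, for $k\ge1$,

$$T_k\le2(5\lambda+\sqrt2)(\sqrt2\lambda^k+\sqrt2)+1\le36\lambda^{k+1}.$$

These bounds add up to at most $72\lambda N$, and $T_0\le7$ by Property 2.

*Lower bound.* For $\lambda\le50$ use Example 1. For $\lambda>50$ take $b=\lfloor(\lambda-8)/3\rfloor$ and $h=\lfloor(N-29)/28\rfloor$ in Lemma 4, and scale by $1/N$. We obtain a forcing path $p_0,\dots,p_T$ in $[0,(\lambda-1)/N]\times[0,1]$. Since $N\ge\lambda>50$,

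$$T\ge\frac{\lambda-10}{3}\Bigl(\frac{9N}{14}-23\Bigr)\ge\frac{\lambda N}{50}.$$

Put $C_i=\operatorname{conv}\{p_i,\dots,p_T\}$. For $k<K$, let $I_k$ be the segment between neighbouring points of $\lambda^{-k}\mathbb Z^2$ on the line $x_1=0$ that contains $[p_0,p_1]$. Let $B_k=\operatorname{conv}(I_k\cup C_0)$. Apply Lemma 1 on $N^{-1}\mathbb Z^2$, with $X=Q$, to the chain

$$B_0\supseteq\dots\supseteq B_{K-1}\supseteq C_0\supseteq\dots\supseteq C_T.$$

The set $B_k$ lies in $0\le x_1<\lambda^{-k}$ and meets $x_1=0$ in $I_k$. Its only points in $\lambda^{-k}\mathbb Z^2$ are the endpoints of $I_k$, so these are the two best points of that grid.

By induction, both versions use the grids $\lambda^{-k}\mathbb Z^2$, and stage $K$ starts from the line $p_0p_1$. Lemma 2 gives $T_K\ge T$. □

The choice $\lambda=N$ corresponds to a single fine run. For bounded $\lambda$, refinement thus reduces the worst-case order from $N^2$ to exactly $N$.

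## 5. Rotation of the axes

In the problems of Section 4, a level set of large area fits between two neighbouring lines of the coarse grid. Such an alignment is unlikely if the axes are random.

The next estimate is essentially that of Bárány and Matoušek (2005) and Bárány (2007), who rotate and translate the lattice. We include a proof for rotations alone. It uses the planar flatness theorem (Hurkens, 1990): if a convex body has no integer point in its interior, some nonzero integer linear form varies over it by at most $1+2/\sqrt3<3$.

**Lemma 5.** *Let $C$ be a bounded convex set of area at least $A\Delta^2>0$. Rotate a grid of width $\Delta$ about one of its points by a uniform random angle. The probability that it has at most one point in $C$ is at most $1000/A$.*

**Proof.** Take $\Delta=1$. By John's theorem, $C$ contains an open ellipse with semi-axes $\alpha\ge\beta$ and $\pi\alpha\beta\ge A/4$. This ellipse contains two disjoint half-size copies of itself. In the event considered, one of them has no grid point.

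By the flatness theorem, there is then a nonzero $m\in\mathbb Z^2$ whose rotated image has coordinates $(w_1,w_2)$, in the axes of the ellipse, with

$$\alpha^2w_1^2+\beta^2w_2^2\le9.$$

Hence $\|m\|_2\le3/\beta$ and $|w_1|\le3/\alpha$. For a given $m$, the last inequality has probability at most $3/(\alpha\|m\|_2)$.

There are $8j$ integer vectors of maximum norm $j$, so $\sum_{0<\|m\|_2\le\rho}1/\|m\|_2\le8\rho$. The total probability is at most $72/(\alpha\beta)\le288\pi/A$. □

**Theorem 3.** *Let $X$ have diameter at most $D$ and contain the unit disc centred at $x^1$. Choose $x^2$ uniformly on the boundary of that disc, and run the DALP with fixed axes. For every problem* (P), *every $k\ge1$ and every $t>0$,*

$$\Pr(T_k>5+\lambda^2t)\le\frac{4000}{t}.$$

*Moreover, with $N=\lambda^K$ and an absolute constant $c$,*

$$\mathbb E(T_0+\dots+T_K)\le c\bigl(D^2+\lambda^2K\log(DN)\bigr).$$

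**Proof.** Let $\Delta=\lambda^{1-k}$ and $A_k=\operatorname{area}(S_k)/\Delta^2$. If $S_k\cap L_k$ is not collinear, Pick's formula gives $|S_k\cap L_k|\le2\lambda^2A_k+2$. If it is collinear, $T_k\le3$ by Property 2. In both cases

$$T_k\le4\lambda^2A_k+5.\tag{4}$$

The set $S_k$ is random, but it belongs to the nonrandom increasing family $S(\alpha)=\{x\in X:F(x)<\alpha\}$. Fix $A>0$. If no member of this family has area greater than $A\Delta^2$, then $\Pr(A_k>A)=0$. Otherwise let

$$\alpha_0=\inf\{\alpha:\operatorname{area}S(\alpha)>A\Delta^2\},\qquad C=\{x\in X:F(x)\le\alpha_0\}.$$

By continuity of measure, $\operatorname{area}S(\alpha_0)\le A\Delta^2\le\operatorname{area}C$. Hence $A_k>A$ implies $C\subseteq S_k$, and then $|C\cap L_{k-1}|\le1$ by (1).

With fixed axes, $L_{k-1}$ is a grid of width $\Delta$ rotated uniformly about $x^1$. Lemma 5 gives $\Pr(A_k>A)\le1000/A$. Together with (4), this proves the tail bound.

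By Property 3, $A_k\le5D\lambda^{k-1}$. Integrating the tail, we get

$$\mathbb EA_k\le1+1000\log(5D\lambda^{k-1}).$$

Finally, $T_0=O(D^2)$ by Property 2. Summing (4) over $k$ proves the second claim. □

If the intersection of $X$ with a line is available, bisection performs each line search with $O(\log(DN))$ evaluations. For fixed $\lambda$ and $D$, the expected number of evaluations is then $O(\log^3N)$.

## 6. Some examples

So far each slow problem was chosen after the final width. We now give two problems that remain slow as the width tends to zero. The first asks only for the point of a stadium nearest to a given point.

**Theorem 4.** *Let $X$ be the set of points within distance $1$ of the segment from $(-1,1)$ to $(0,1)$, and let $F(x)=\|x-(3,1)\|_2$. On $N^{-1}\mathbb Z^2$, started from the line $x_2=0$, Hoffman–Wolfe's algorithm makes at least $(N/16)^{1/3}-3$ iterations.*

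**Proof.** On $X$ we have $x_1\le1$ and $x_2\le2$. Hence $F$ strictly decreases in the direction $(1,0)$ and in all directions $(d,1)$ with $d\ge1$.

Multiply coordinates by $N$. The right boundary of $X$ at height $t$ is $g(t)=\sqrt{2Nt-t^2}$. The best point of row $j$ is $P_j=(e_j,j)$, where $e_j=\lfloor g(j)\rfloor$. Put $d_j=e_j-e_{j-1}$ and $J=\lfloor(N/128)^{1/3}\rfloor-1$. We may assume $J\ge1$.

For $0<t\le J+1$,

$$-g''(t)=N^2/g(t)^3\ge(N/(8t^3))^{1/2}\ge4.$$

Thus $2g(j)-g(j-1)-g(j+1)\ge4$ for $1\le j\le J$, and so

$$e_j+d_j>g(j+1)+2.\tag{5}$$

In particular $d_j>2$. Hence $P_j$ and $P_j-(1,0)$ are both better than $P_{j-1}$.

Suppose that the current line is row $j-1$, with $1\le j\le J$. Its two best points are $P_{j-1}$ and $P_{j-1}-(1,0)$. The row below has no better point, and the row above gives $P_j$. The next line is $r=P_{j-1}P_j$, whose adjacent lines are $r\pm(1,0)$.

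For $i\in\{-1,0,1\}$, the function $e_j+i+d_j(t-j)-g(t)$ is convex. It is at most $i$ at $t=j$, and by (5) it exceeds $i+2$ at $t=j+1$. It is therefore positive for $t\ge j+1$. So none of the three lines has a feasible grid point above row $j$.

It follows that $y^1=P_j$ and $y^2=P_{j-1}$. The line $r+(1,0)$ is infeasible in rows $j$ and $j-1$, and its points in lower rows are worse than $y^2$. The line $r-(1,0)$ gives $z=P_j-(1,0)$. The next line is therefore row $j$.

There are thus at least $2J+1\ge(N/16)^{1/3}-3$ iterations. □

The second problem attains the order in Theorem 2, for fixed $\lambda$, up to a factor $k^2$ at every stage $k$. It covers the value $\lambda=10$ used by Carrizosa and Puerto.

**Theorem 5.** *Let $\lambda\ge6$, $X=Q$, $x^1=(0,0)$ and $x^2=(1,0)$. Place four demand points at the corners of $Q$, with rectilinear distances. There is a nondecreasing norm $\phi$ on $\mathbb R^4$ such that, in both versions of the DALP,*

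$$T_k\ge6\Bigl\lfloor\frac{\lambda^k}{8k^2}\Bigr\rfloor\qquad\text{for all }k\ge1.$$

**Proof.** *The level sets.* Put $m_0=0$ and $m_k=\lfloor\lambda^k/(8k^2)\rfloor$. Define

$$o_0=(0,0),\qquad o_{k+1}=o_k+\lambda^{-k}(1/\lambda,\ 4m_k).$$

At level $k$ use the coordinates $(s,t)=\lambda^k(x-o_k)$. Let $\Gamma_k$ be the path that starts at $o_k$ and, in these coordinates, follows $(EW)^{m_k}$ and then one step $(1,0)$. It is forcing by Lemma 3. It lies in $0\le s\le4$, and its last two points are $(0,4m_k)$ and $(1,4m_k)$.

Since $\lambda\ge6$, all later paths lie in

$$1/\lambda\le s\le5/\lambda,\qquad t\ge4m_k.\tag{6}$$

Since $\sum4m_k\lambda^{-k}<1$, all the paths lie in $Q$. List the points of $\Gamma_0,\Gamma_1,\dots$ in order as $q_0,q_1,\dots$, and let $C_i$ be the closed convex hull of $\{q_j:j\ge i\}$.

*The objective.* If $q_i$ comes from $\Gamma_k$, let $\eta_i\in(0,1]$ be a lower bound for the distance to $C_i$ on the finite set $(Q\cap\lambda^{-k}\mathbb Z^2)\setminus C_i$. Put

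$$\omega_0=1,\qquad\omega_{i+1}=\omega_i\eta_i/4,\qquad G=\sum_i\omega_i\operatorname{dist}(\cdot,C_i).$$

The function $G$ is convex and Lipschitz. On $C_i$ we have $G\le\sqrt2\sum_{j>i}\omega_j<\omega_i\eta_i$. So $G$ respects $C_i$ on $\lambda^{-k}\mathbb Z^2$.

On $Q$, the rectilinear distances $d_1,\dots,d_4$ to the corners are affine functions. They span all affine functions, and their sum is 4. Since $G$ is a supremum of affine functions with bounded coefficients, we can write $G=\sup_{c\in\mathcal C}\sum_jc_jd_j$ on $Q$, with $\mathcal C\subseteq[1-R,R-1]^4$ for some $R$. Then

$$\phi(u)=\sup_{c\in\mathcal C}\sum_j(c_j+R)|u_j|$$

is a nondecreasing norm, and $F=G+4R$ on $Q$.

*The run.* Let $q_i$ be the next-to-last point of $\Gamma_k$. By (6), the only points of $\lambda^{-k}\mathbb Z^2$ in $C_i$ are the last two points of $\Gamma_k$. By induction, both versions use this grid in stage $k$ and end with these two points. Stage $k+1$ then starts from the horizontal line containing the first step of $\Gamma_{k+1}$.

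If $m_k\ge1$, apply Lemma 2 to the first $6m_k$ steps of $\Gamma_k$. Let $H$ consist of the last point of $\Gamma_k$ and the closure of all later paths. Each function $\ell_i$ involved is at least 1 at $(0,4m_k)$ and at least 2 at $(1,4m_k)$. By Table 1 it increases with $t$. By (6) it therefore exceeds 1 on $H$. Hence $T_k\ge6m_k$. □

## 7. Conclusions

In the worst case Hoffman–Wolfe's algorithm is no faster, in order of magnitude, than enumerating the grid. Refinement with factor $\lambda$ lowers this order from $N^2$ to $\lambda N$. This confirms the saving asserted by Carrizosa and Puerto in the worst-case sense, and shows that the cost remains exponential in the number of digits required. Choosing the axes at random and keeping them makes the expected cost polynomial in that number, under the assumptions of Theorem 3.

We have not determined the best constant in Theorem 1, nor the worst case for the purely Euclidean minisum problem. It also remains open whether Theorem 3 holds with turned axes.
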